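# Population and Sample Tightness of the k-Median LP Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-median problem is a basic formulation of clustering, and its linear programming (LP) relaxation usually has an integral optimum in experiments. Existing explanations require the clusters to be disjoint, and the overlapping case has been posed as an open problem. We determine the limiting probability of tightness for i.i.d. samples, for every fixed $k\ge2$ and dimension $d\ge2$, whenever the population program has a strict dual certificate. The limit is the probability that an explicit program on Poisson processes is tight. It is always positive, and it equals one exactly when the density vanishes on the boundaries between clusters. For spherical Gaussian mixtures with large separation $\Delta$, the limiting failure probability is $\exp(-(1+o(1))\Delta^2/4)$.

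## 1 Introduction

Clustering is often posed as choosing $k$ representatives from a data set so as to minimize the average distance from a point to its nearest representative. This is the *$k$-median* problem. It is NP-hard in general, and a common approach is to write it as an integer program and drop the integrality constraints. The resulting LP is very often *tight*, meaning that it has an integral optimum. The known explanations assume that the points are drawn from disjoint balls, and show that the LP recovers those balls. However, Awasthi et al. (2015) observed that tightness persists when there is no planted partition to recover, and they singled out overlapping balls and Gaussian mixtures as open cases. Del Pia and Ma (2023) asked again whether solving the LP suffices under these models.

We answer this question for large samples in fixed dimension. Whenever the population optimum is nondegenerate and the clusters overlap, the LP fails with probability bounded away from zero. If the population program also has a strict dual certificate, the probability of tightness converges to an explicit number $p\in(0,1)$. The failure probability is at most quadratic in the overlap, up to a logarithm, which suggests why failures are rarely observed. We apply these results to three models:

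- For Gaussian mixtures with large separation, $1-p$ has the same exponential order as the square of the Bayes error.
- For uniform unit balls, tightness with high probability is lost as soon as two balls overlap.
- For the uniform distribution on a thin cylinder, which has no clusters, $p$ can be arbitrarily close to one for every $k$ and $d$.

## 2 Related Work

Tightness of the $k$-median LP has mostly been studied for unit balls whose centers are at distance at least $\Delta$. Nellore and Ward (2015) proved recovery for $\Delta\ge3.75$ with squared distances, and Awasthi et al. (2015) stated it for $\Delta>2$. Del Pia and Ma (2023) gave a counterexample to the latter statement in its full generality. They proved recovery for $\Delta>3.29$, for $\Delta>2+O(\sqrt{k\log d/d})$, and for $\Delta>2$ when the densities decrease radially. All of these results concern disjoint supports. Our strict certificate is a population version of the dual condition in Theorem 1 of Del Pia and Ma.

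Without separation, the LP is always tight on the line (see Nellore and Ward, 2015). Ahn et al. (1988) showed that for random points in the plane and growing $k$, the LP value is within $0.3\%$ of the optimum. That result concerns the size of the gap. We study the probability that the gap is exactly zero.

Two further ideas come from earlier work. Second-order expansions of clustering objectives, with integrals over Voronoi faces, go back to Pollard (1982), and we extend such an expansion to fractional solutions. To transfer tightness between programs we use a margin between the integral optimum and its competitors, as Meshi et al. (2016) do in structured prediction. They also obtain such a margin from the difference between the two best integral solutions, as we do in Appendix A.3.

## 3 Background

Fix $d,k\ge2$. Given $x_1,\dots,x_n\in\mathbb R^d$, the relaxation is
$$\min\ \frac1n\sum_{p,q}|x_p-x_q|\,z_{pq}\quad\text{s.t.}\quad \sum_p z_{pq}=1,\quad 0\le z_{pq}\le y_p\le1,\quad \sum_p y_p=k .$$
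Its value is $\mathrm{LP}_n$, and the best integral value is $\mathrm{OPT}_n$. The LP is *tight* if the two are equal.

We identify $y$ with the measure $\nu$ that has mass $y_p$ at $x_p$, and a $k$-tuple of points with its counting measure. Each point uses the nearest unit of mass, at cost
$$\psi(x,\nu)=\int_0^\infty\big(1-\nu(B(x,r))\big)_+\,dr .$$
The sample is i.i.d. from a distribution $P$ with density $f(x)\le C(1+|x|)^{-d-2}$. We write $Pg=\int g\,dP$, and $P_n$ for the empirical measure. The sample and population objectives are $L_n(\nu)=P_n\psi(\cdot,\nu)$ and $L(\nu)=P\psi(\cdot,\nu)$. Throughout, $\delta=n^{-1/d}$, and $C$ is a constant that may change from line to line.

Let $c=(c_1,\dots,c_k)$ minimize $L$ over $k$-tuples in $\mathbb R^d$, with Voronoi cells $V_j$. Let $d_1(x)\le d_2(x)$ be the two smallest distances from $x$ to these centers. Put $s=d_2-d_1$ and $u_j(x)=(x-c_j)/|x-c_j|$. On the face $V_i\cap V_j$ define
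$$d\mu_{ij}=f(x)\,\frac{|x-c_i|}{|c_i-c_j|}\,dS(x),$$
where $S$ is surface measure. We call $\varepsilon=\sum_{i<j}\mu_{ij}(\mathbb R^d)$ the *overlap*.

The convex function $\varphi_j(y)=P[\,|x-y|\,1_{V_j}]$ is minimized at $c_j$. It is twice continuously differentiable because $f$ is bounded and $d\ge2$. Let $A_j$ be its Hessian at $c_j$, and define the block matrix $H$ by
$$H_{jj}=A_j-\sum_{i\ne j}\int u_ju_j^\top d\mu_{ij},\qquad H_{ij}=\int u_iu_j^\top d\mu_{ij}.$$
Lemma 4.1 shows that $H$ is the Hessian of the integral objective.

**Definition.** $P$ is *regular* if:

1. $c$ is unique up to relabeling, and $H$ is positive definite;
2. $f$ is positive and continuous at each $c_j$, and continuous at $S$-almost every point of each face.

We use two standard tools. The first concerns a uniformly bounded VC-subgraph class (van der Vaart and Wellner, 1996, Part 2). For such a class, $\sup_g|(P_n-P)g|=O_P(n^{-1/2})$. The supremum over differences $g-g'$ whose $L^2(P)$ norm tends to zero is $o_P(n^{-1/2})$. If the class only has an integrable envelope, $\sup_g|(P_n-P)g|\to0$. The classes we use are semialgebraic, and hence VC.

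The second is the Mecke formula (Last and Penrose, 2017, Chapter 4). Let $\Pi=(\Pi_1,\dots,\Pi_k)$ be independent Poisson processes with constant intensities $f_j$, and let $\Pi^a_j=(\Pi_j-a_j)\setminus\{0\}$. Then for measurable $g\ge0$,
$$\mathbb E\sum_{a\in\Pi_1\times\dots\times\Pi_k}g(a,\Pi^a)=f_1\cdots f_k\int\mathbb E\,g(a,\Pi)\,da .$$

## 4 Analysis

The argument has two parts. In Section 4.1 we magnify the LP around the optimal centers and study the program that appears in the limit. In Section 4.2 we show that this program determines the probability of tightness on the sample.

### 4.1 Tightness in the Limit

Let $\rho=(\rho_1,\dots,\rho_k)$ be finitely supported probability measures on $\mathbb R^d$, with vector of means $\bar\rho$. We write $a+t\rho$ for their images under the maps $z\mapsto a_j+tz$, and also for the sum of those images. Define
$$Q(\rho)=\frac12\sum_j\int z^\top H_{jj}z\,d\rho_j+\sum_{i<j}\int\min\mathbb E\big[(u_i(x)\cdot Z_i)(u_j(x)\cdot Z_j)\big]\,d\mu_{ij}(x),\tag{1}$$
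where the minimum is over couplings of $Z_i\sim\rho_i$ and $Z_j\sim\rho_j$. For point masses, $Q(a)=\frac12a^\top Ha$. Expanding the products gives
$$Q(t\rho)=t^2Q(\rho),\qquad Q(a+\rho)=Q(a)+\langle Ha,\bar\rho\rangle+Q(\rho).\tag{2}$$
From now on, $\Pi_j$ has intensity $f(c_j)$.

**Lemma 4.1.** Let $P$ be regular. The limits in (a) and (b) are uniform over $\rho$ supported in any fixed ball $B_K$ about the origin.

(a) $t^{-2}(L(c+t\rho)-L(c))\to Q(\rho)$ as $t\to0$. This part does not use condition 1 of regularity.

(b) There are random $\hat c=c+O_P(\delta)$ such that $\delta^{-2}(L_n(\hat c+\delta\rho)-L_n(\hat c))\to Q(\rho)$ in probability, and the point sets $\Pi_{n,j}=\{(x_p-\hat c_j)/\delta\}_{p\le n}$ converge jointly in distribution to $\Pi$.

(c) The optimal integral solution on the sample is within $O_P(\delta)$ of $c$.

*Proof.* Let $\nu=c+\delta\rho$, and let $\nu_j$ be its part near $c_j$. For $x\in V_i$,
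$$\psi(x,\nu)=\int|x-y|\,d\nu_i(y)-\Gamma(x),\qquad \Gamma(x)=\int_0^\infty\min\Big\{1-\nu_i(B(x,r)),\sum_{j\ne i}\nu_j(B(x,r))\Big\}dr .$$
The gradients of $y\mapsto|x-y|1_{V_i}(x)$ form a bounded VC class and are $L^2(P)$-continuous in $y$. Since $n^{-1/2}\le\delta$, the sample average of the first term is
$$L_n(c)+\delta^2\Big(\langle g_n,\bar\rho\rangle+\frac12\sum_j\int z^\top A_jz\,d\rho_j+o_P(1)\Big),\qquad g_{n,j}=-\delta^{-1}P_n[u_j1_{V_j}].$$

The term $\Gamma$ is at most $2K\delta$. It vanishes unless $s_{ij}:=|x-c_j|-|x-c_i|\le2K\delta$ for some $j\ne i$. Write $x$ as a point $x'$ of the bisector of $c_i,c_j$ plus a normal displacement $h$. Then
$$s_{ij}=\frac{2h\,|c_i-c_j|}{|x-c_i|+|x-c_j|}.$$
For small $r$, the condition $s_{ij}\le r$ therefore forces $h\le Cr(1+|x'|)$, and the decay of $f$ gives
$$P(s\le r)\le Cr.\tag{3}$$

Dominated convergence in these coordinates gives two more facts. First, the points of $V_i$ with $s_{ij}\le2K\delta$ for two different $j$ have probability $o(\delta)$. Second, on $\{x\in V_i:s_{ij}\le2K\delta\}$, the law of $(u_i,u_j,s_{ij}/\delta)$ under $\delta^{-1}P$ converges weakly to its law under $\mu_{ij}\otimes\mathrm{Leb}[0,2K]$. Both facts hold in probability for $P_n$, because the relevant variances are $O(1/(n\delta))\to0$.

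For a point near only one face,
$$\Gamma(x)/\delta=\mathbb E\,(u_j\cdot Z_j-u_i\cdot Z_i-s_{ij}/\delta)_++O(\delta),$$
where the two projections are coupled in opposite order. This expression is Lipschitz in $(u_i,u_j,s_{ij}/\delta)$, uniformly in $\rho$. Integrating over both sides of each face gives, uniformly in $\rho$,
$$\delta^{-2}P_n\Gamma\to\frac12\sum_{i<j}\int\max\mathbb E\,(u_i\cdot Z_i-u_j\cdot Z_j)^2\,d\mu_{ij}.$$
Hence $\delta^{-2}(L_n(c+\delta\rho)-L_n(c))=\langle g_n,\bar\rho\rangle+Q(\rho)+o_P(1)$. The same computation for $P$ proves (a).

The sets $\{(x_p-c_j)/\delta\}$ converge jointly to $\Pi$, by continuity of $f$ at the centers. If $d\ge3$, then $g_n\to0$. If $d=2$, condition on the $O_P(1)$ points within $K\delta$ of the centers. They contribute $o_P(1)$ to $g_n$, and the other points are i.i.d. from $P$ conditioned on a set of probability $1-O(1/n)$. So $g_n$ has a Gaussian limit independent of $\Pi$. Now set $\hat c=c-\delta H^{-1}g_n$. Part (b) follows from (2) and the translation invariance of $\Pi$.

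For (c), let $T$ be the integral optimum. Choosing the sample point nearest to each $c_j$ shows that
$$\mathrm{OPT}_n\le L_n(c)+O_P(\delta^2).\tag{4}$$
Wald's consistency argument, with $\mathbb R^d$ compactified by a point at infinity, gives $T\to c$ in probability (van der Vaart, 1998, Theorem 5.14). On $k$-tuples, $L_n-L$ is $O_P(n^{-1/2})$-Lipschitz, by the VC bound applied to its gradient. Together with (a), this gives $|T-c|^2\le O_P(\delta^2)+O_P(\delta)|T-c|$. ∎

The lemma identifies a limit program. Let $I$ be the minimum of $Q(a)$ over $a\in\Pi_1\times\dots\times\Pi_k$. It is attained at an almost surely unique $a^*$. Let $R$ be the infimum of $Q(\rho)$ over $\rho$ with each $\rho_j$ supported on $\Pi_j$. Put
$$G=I-R,\qquad p=\Pr(G=0).$$

Equation (1) shows where a gap can arise. A fractional solution may use a different coupling at every boundary point, whereas a mixture of integral solutions must use a single one. This advantage is measured by
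$$\xi_{ij}(v,w)=\int|u_i\cdot v|\,|u_j\cdot w|\,d\mu_{ij}-\Big|\int(u_i\cdot v)(u_j\cdot w)\,d\mu_{ij}\Big| .$$

**Theorem 4.2.** Let $P$ be regular. Then $p=1$ if and only if $\varepsilon=0$. If $\varepsilon>0$, then for all $i<j$,
$$\frac1C\iint_{|v|,|w|\le1}\min\{\xi_{ij}(v,w),1\}^2\,dv\,dw\ \le\ 1-p\ \le\ C\varepsilon^2\log(e+1/\varepsilon).$$
Here $C$ depends only on $d$, $k$, and upper and lower bounds on the $f(c_j)$ and the eigenvalues of $H$.

*Proof.* If $\varepsilon=0$, then $Q$ is linear in $\rho$, so $p=1$. Assume that $\varepsilon>0$.

*Lower bound.* Take $|a|,|v|,|w|\le1$ and put $b=Ha$. Suppose that inside $B_K$ we have $\Pi_i=\{a_i\pm v\}$, $\Pi_j=\{a_j\pm w\}$, and $\Pi_l=\{a_l\}$ for every other $l$. For a large enough constant $K$, the point $a^*$ is one of these four tuples. With $Q_0=Q(a)+\frac12v^\top H_{ii}v+\frac12w^\top H_{jj}w$, each of them has value at least
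$$Q_0-|b_i\cdot v|-|b_j\cdot w|-|v^\top H_{ij}w| .$$
Placing mass $1/2$ on each of $a_i\pm v$ and $a_j\pm w$ gives the value $Q_0-\int|u_i\cdot v||u_j\cdot w|\,d\mu_{ij}$. Therefore
$$G\ge\xi_{ij}(v,w)-|b_i\cdot v|-|b_j\cdot w|.$$
For fixed $v,w$, the right side is positive on a set of $a$ of volume at least $\min\{\xi_{ij},1\}^2/C$. The Poisson density of these configurations is a positive constant, which proves the lower bound.

To see that the bound is positive for some pair, choose $\mu_{ij}\ne0$. Take $w$ in the direction of $c_i-c_j$, so that $u_j\cdot w>0$ on the face. Every affine function on the bisector has the form $(x-c_i)\cdot v$. Since $\mu_{ij}$ has a density and $d\ge2$, one such function takes both signs on sets of positive measure. Then $\xi_{ij}(v,w)>0$, and $\xi_{ij}$ is continuous.

*Upper bound.* For a tuple $a$ of Poisson points, with $b=Ha$, let
$$\gamma_l=\inf_{z\in\Pi^a_l}\frac{b_l\cdot z+\frac12z^\top H_{ll}z}{|z|^2}.$$
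At $a=a^*$ every $\gamma_l$ is nonnegative. Let $a+\rho$ be supported on $\Pi$, and put $q_l=\int|z|^2d\rho_l$. By (1), (2) and Cauchy–Schwarz,
$$Q(a+\rho)-Q(a)\ge\sum_l\gamma_lq_l-\sum_{i<j}\mu_{ij}(\mathbb R^d)\sqrt{q_iq_j}.$$
At $a^*$ this is nonnegative if $\gamma_i\gamma_j\ge\varepsilon^2$ for all $i<j$. So $G>0$ requires a tuple with all $\gamma_l\ge0$ and some $\gamma_i\gamma_j<\varepsilon^2$.

We count such tuples with the Mecke formula, under which the $\gamma_l$ are independent given $a$. For $0\le u\le\lambda_{\min}(H)/4$, the event $\gamma_l<u$ says that the process meets an ellipsoid of volume
$$\mathrm{vol}(B_1)\,\big(b_l^\top(H_{ll}-2u\,\mathrm{Id})^{-1}b_l\big)^{d/2}\det(H_{ll}-2u\,\mathrm{Id})^{-1/2}.$$
It follows that, for all $u>0$,
$$\Pr(\gamma_l\ge0)\le e^{-|b_l|^d/C},\qquad \Pr(\gamma_l<u\mid\gamma_l\ge0)\le C(1+|b_l|^d)\,u .$$
Comparing with a product of two uniform variables, the conditional probability that $\gamma_i\gamma_j<\varepsilon^2$ is at most $C(1+|b|^{2d})\,\varepsilon^2\log(e+1/\varepsilon)$. Integrating over $a$ and summing over pairs completes the proof. ∎

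The exponent two has a simple meaning. A fractional solution can only win if two neighboring clusters both have a near tie for their best representative.

### 4.2 Tightness on the Sample

The limit program only sees solutions close to $c$. To control the others we need a condition on the population program. Some such condition is necessary. Suppose that a finitely supported feasible $\nu$ on the support of $P$ has $L(\nu)<L(c)$. Moving its atoms to nearby sample points then shows that the probability of tightness tends to zero.

**Definition.** Let $\tau(y)=\min\{1,d_1(y)^2\}$. A measurable function $\alpha$ is a *strict certificate* if there are $\lambda,\kappa,C>0$ such that:

- **(C1)** $d_1\le\alpha\le d_2$ almost surely, and $P(\min\{\alpha-d_1,d_2-\alpha\}\le r)\le Cr$ for all $r>0$;
- **(C2)** the function $\Phi(y)=P(\alpha(x)-|x-y|)_+$ satisfies $\Phi(c_j)=\lambda$ for all $j$, and $\Phi(y)\le\lambda-\kappa\tau(y)$ for all $y$.

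Section 4.2.1 gives examples. Our main result is the following.

**Theorem 4.3.** Let $P$ be regular.

(i) $\limsup_n\Pr(\mathrm{LP}_n=\mathrm{OPT}_n)\le p$. In particular, if $\varepsilon>0$, the LP is not tight with high probability.

(ii) If $P$ has a strict certificate, then $\Pr(\mathrm{LP}_n=\mathrm{OPT}_n)\to p$, and $p>0$. Moreover, $n^{2/d}(\mathrm{OPT}_n-\mathrm{LP}_n)$ converges in distribution to $G$.

*Proof.* Call $\hat c+\delta\rho$ *$K$-local* if each $\rho_j$ is supported on $\Pi_{n,j}\cap B_K$. Let $I_{n,K}$ and $R_{n,K}$ be the minima of $\delta^{-2}(L_n-L_n(\hat c))$ over integral and over all $K$-local solutions. Define $I_K$ and $R_K$ in the same way from $Q$ and $\Pi\cap B_K$.

By Lemma 4.1(b), $(I_{n,K},R_{n,K})\to(I_K,R_K)$ in distribution. As $K\to\infty$, we have $I_K=I$ eventually and $R_K\downarrow R$. If the LP is tight and the integral optimum is $K$-local, then $I_{n,K}=R_{n,K}$. Part (i) follows from Lemma 4.1(c) and the portmanteau theorem, by letting $n\to\infty$ and then $K\to\infty$.

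We prove (ii) in five steps.

*Step 1: a dual identity.* Splitting the integral that defines $\psi$ at $r=\alpha(x)$ gives
$$\psi(x,\nu)=\alpha(x)-\int(\alpha(x)-|x-y|)_+\,d\nu(y)+D(x,\nu),\tag{5}$$
where
$$D(x,\nu)=\int_0^{\alpha}(\nu(B(x,r))-1)_+\,dr+\int_\alpha^\infty(1-\nu(B(x,r)))_+\,dr .$$
Here $D\ge0$ and $D(x,c)=0$. So $L(\nu)-L(c)\ge\kappa\int\tau\,d\nu$, and Lemma 4.1(a) yields
$$Q(\rho)\ge\kappa\sum_j\int|z|^2d\rho_j .\tag{6}$$
With positive probability, each $\Pi_j$ has exactly one point $a_j$ in $B_1$, and these points satisfy $|a|\le1/2$ and $|Ha|\le\kappa/2$. On this event, (2) and (6) give $G=0$. Hence $p>0$.

We will also use the identity
$$\Phi(y)=\Phi(c_j)-(\varphi_j(y)-\varphi_j(c_j))+X_j(y),\tag{7}$$
where
$$X_j(y)=P[(|x-y|-\alpha)_+1_{V_j}]+P[(\alpha-|x-y|)_+1_{V_j^c}]\ge0.$$

*Step 2: good solutions concentrate.* Call a feasible $\nu$ *competitive* if $L_n(\nu)\le\mathrm{OPT}_n$. Fix a small $r_0>0$ and let $N_j=B(c_j,r_0)$. Let $e$ be the mass of $\nu$ outside $\bigcup_jN_j$.

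If $x\in V_j$ and $d_2-\alpha\ge2r_0$, the radii in $(\alpha,\alpha+r_0)$ give $D(x,\nu)\ge r_0(1-\nu(N_j)-e)_+$. By (C1), such $x$ have positive probability. Also $\sum_j(1-\nu(N_j))=e$. So with probability tending to one, every $\nu$ satisfies
$$\sum_j|1-\nu(N_j)|\le C(e+P_nD).\tag{8}$$

Let $\Phi_n$ be the empirical version of $\Phi$. Put $S_n=\Phi_n(c_j)-\Phi_n$ on $N_j$, and $S_n=\lambda-\Phi_n$ elsewhere. By (5),
$$L_n(\nu)-L_n(c)=\int S_n\,d\nu+P_nD+\sum_j(\Phi_n(c_j)-\lambda)(1-\nu(N_j)).\tag{9}$$
Apply the VC bounds with $\alpha(x)$ treated as an additional coordinate of $x$. They show that $\Phi_n-\Phi$ tends to zero uniformly and is $\Lambda_n\delta$-Lipschitz, with $\Lambda_n=O_P(1)$. Thus $S_n\ge\kappa\tau/2$ outside the $N_j$ with probability tending to one. On $N_j$, (C2) and (7) give
$$\kappa d_1^2-\Lambda_n\delta d_1\le S_n\le Cd_1^2+\Lambda_n\delta d_1.\tag{10}$$
By (8), the last term of (9) is $o_P(1)(e+P_nD)$, and $e\le r_0^{-2}\int\tau\,d\nu$. Combining these facts with (4), we obtain
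$$\int\tau\,d\nu+P_nD=O_P(\delta^2)\quad\text{uniformly over competitive }\nu.\tag{11}$$
For these $\nu$, the last term of (9) is therefore $o_P(\delta^2)$.

*Step 3: good solutions can be made local.* We claim that for every $\eta\in(0,1/2)$, all large $K$ and then all large $n$, the following holds with probability at least $1-\eta$. Every competitive $\nu$ has a $K$-local $\nu'$ with
$$\|\nu-\nu'\|_1\le\eta,\qquad L_n(\nu')\le L_n(\nu)+\eta\delta^2 .\tag{12}$$

Choose $U\ge1$ so that, with probability at least $1-\eta/2$, the left side of (11) is at most $U\delta^2$, $\Lambda_n\le\kappa U$, $|\hat c-c|\le U\delta$, and each $c_j$ has a sample point within $U\delta$.

Let $e_t=\nu\{d_1>t\delta\}$. Summing over powers of two $t\le1/\delta$ gives
$$\sum_t t^2e_t\le2\delta^{-2}\int\tau\,d\nu\le2U.$$
So among the first $N$ powers of two above $U$, some $t$ has $t^2e_t\le2U/N$. Delete all mass outside the balls $B(c_j,t\delta)$. Then bring the mass of each ball to one, by scaling it down or by adding mass at a sample point in the ball. Call the result $\nu'$. By (8) and (11),
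$$\|\nu-\nu'\|_1\le2e_t+CU\delta^2.$$

We now compare (9) for $\nu$ and $\nu'$. By (10), $S_n\ge0$ outside these balls and $|S_n|\le Ct^2\delta^2$ inside them. The integrand of $D(x,\nu')$ vanishes unless both $|r-\alpha|\le t\delta$ and $\min\{\alpha-d_1,d_2-\alpha\}\le t\delta$. By (C1), with probability tending to one these pairs $(x,r)$ have $P_n\otimes\mathrm{Leb}$ measure at most $Ct^2\delta^2$, for each of the $N$ values of $t$. On these pairs, the integrands for $\nu$ and $\nu'$ differ by at most $\|\nu-\nu'\|_1$. Hence
$$L_n(\nu')-L_n(\nu)\le Ct^2\delta^2\|\nu-\nu'\|_1+o_P(\delta^2)\le(CU/N+o_P(1))\,\delta^2,$$
where $C$ does not depend on $N$. Taking $N$ large proves (12).

Apply (12) to an optimal $\nu$. The rescaled LP value then lies between $R_{n,K}-\eta$ and $R_{n,K}$. Together with Lemma 4.1(c), this proves convergence of the rescaled gap to $G$. It remains to rule out gaps that are positive but $o(\delta^2)$.

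*Step 4: the integrality margin.* For an integral solution $T$, let $\mathrm{off}(\nu)$ be the mass of $\nu$ outside $T$. Suppose that $m=\mathrm{off}(\nu)\in(0,1]$. The measure $\tilde\nu$ defined by $\nu=(1-m)T+m\tilde\nu$ is feasible and has $\mathrm{off}(\tilde\nu)=1$. Moreover,
$$\psi(x,\nu)-\psi(x,T)=m\,(\psi(x,\tilde\nu)-\psi(x,T)).\tag{13}$$
To verify this, consider $(1-\nu(B))_+$ for a single ball $B$, along the segment from $T$ to $\tilde\nu$.

- If $T(B)=0$, it is linear because $\tilde\nu(B)\le1$.
- If $T(B)=1$, it is linear by positive homogeneity.
- If $T(B)\ge2$, it is zero because $\tilde\nu(B)\ge1$.

By Lemma 4.1(a), the same identity holds for $Q$. Taking $T=a^*$ in the limit program, define the margin
$$M=\inf\{Q(\rho)-I:\ \rho\text{ supported on }\Pi,\ \mathrm{off}(\rho)\ge1/2\}.$$
If $M<0$, then $G>0$. If $M>0$, then $G=0$ by (13).

We claim that $\Pr(M=0)=0$. For locally finite sets $Z_j\not\ni0$, let
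$$W(a,Z)=\inf_\rho\big\{\langle Ha,\bar\rho\rangle+Q(\rho)\big\},$$
where each $\rho_j$ is supported on $\{0\}\cup Z_j$ and the total mass away from $0$ is at least $1/2$. Then $M=W(a^*,\Pi^{a^*})$. By homogeneity, replacing $\Pi$ with $t\Pi$ does not change $\Pr(M=0)$. So for every $t>0$ the Mecke formula gives
$$\Pr(M=0)\le Ct^{-dk}\int\Pr(W(a,t\Pi)=0)\,da .$$
Now $W(a,t\Pi)/t=\inf_\rho\{\langle Ha,\bar\rho\rangle+tQ(\rho)\}$, where $\rho$ ranges over the set that defines $W(a,\Pi)$. By (6), this infimum is finite, and $Q$ is bounded away from zero on that set. So the infimum is strictly increasing in $t$ and vanishes for at most one $t$. Integrating over $t\in[1,2]$ proves the claim. Hence $p=\Pr(M>0)$.

*Step 5: transfer of the margin.* Define $M_{n,K}$ and $M_K$ like $M$, using the $K$-local programs and their integral optima. The integral optimum in the limit is almost surely unique, so $M_{n,K}\to M_K$ in distribution. Also $M_K\ge M$ whenever $a^*$ lies in the window.

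Suppose that the LP is not tight. By (13), some competitive $\nu$ has $\mathrm{off}(\nu)\ge1$. If (12) holds and the integral optimum is $K$-local, then $\mathrm{off}(\nu')\ge1/2$, and so $M_{n,K}\le\eta$. Letting $n\to\infty$ and then $K\to\infty$ gives
$$\limsup_n\Pr(\mathrm{LP}_n<\mathrm{OPT}_n)\le\Pr(M\le\eta)+\eta .$$
The right side tends to $1-p$ as $\eta\to0$. Together with (i), this proves (ii). ∎

The proof also shows that a failure of tightness can be repaired by bounded branching. By (11), for large $K$ every competitive solution has mass less than one outside the balls $B(c_j,K\delta)$, with probability close to one. These balls contain $O_P(1)$ sample points. Once their variables are fixed to $0$ or $1$, the mass outside is an integer, so every competitive solution is integral.

#### 4.2.1 Strictly certified distributions

We now give three families of regular distributions with strict certificates. For each of them, the probability of tightness converges to $p>0$. The proofs are in Appendix A.

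**Proposition 4.4.** Fix positive weights $\pi_j$, and let $P=\sum_j\pi_jN(m_j,\mathrm{Id})$ with $\Delta=\min_{i\ne j}|m_i-m_j|$. For all large $\Delta$, $P$ is regular and strictly certified. As $\Delta\to\infty$,
$$1-p=\exp\big(-(1+o(1))\Delta^2/4\big).$$

Increasing the separation therefore makes failures very rare, but never removes them. For bounded clusters, the transition occurs exactly when they begin to overlap.

**Proposition 4.5.** Fix $m_1,\dots,m_k$ with minimum distance $2$. Let $P$ be the equal mixture of the uniform distributions on the unit balls centered at $(\Delta/2)m_j$. For $\Delta$ close enough to $2$, $P$ is regular and strictly certified, and $p=1$ if and only if $\Delta\ge2$.

The last example shows that frequent tightness does not require clusters.

**Proposition 4.6.** Let $P$ be uniform on the cylinder $[0,k]\times\{v\in\mathbb R^{d-1}:|v|\le\sigma\}$. For small $\sigma$, $P$ is regular and strictly certified, and $0<p<1$. As $\sigma\to0$, $p\to1$.

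## 5 Conclusion

We have determined the limiting probability that the $k$-median LP is tight for strictly certified distributions, including Gaussian mixtures with large separation and slightly intersecting balls. Tightness is decided by a few sample points near the population centers. Any overlap gives fractional solutions a positive chance of winning, but only through two simultaneous near ties.

Several cases remain outside our analysis. We do not treat distributions whose optimum is not unique, such as a single isotropic Gaussian. When the population program is tight but has no strict certificate, we prove only the upper bound in Theorem 4.3(i). Our results also give no rate of convergence, and it would be useful to know how large $n$ must be when $d$ or $k$ grows.

## Appendix A: Strictly Certified Distributions

In each example, condition 2 of regularity is immediate. Condition 1 follows once we have a strict certificate at a candidate $c$. Indeed, by (5), any $k$-tuple at least as good as $c$ uses only points of $c$, and omitting one of them raises the cost. Positive definiteness of $H$ is (6). Below, $c_j$ is the center nearest to $y$, and $t=|y-c_j|$.

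### A.1 Proof of Proposition 4.4

Constants depend only on $d$, $k$ and the weights. Let $\pi=\min_j\pi_j$, and let $c$ be any optimum. Since $L(c)\le\sqrt d$, every mean has a center within distance $O(1)$. For large $\Delta$ we may therefore assume $|c_j-m_j|=O(1)$. Then $f$ is bounded below on $B(c_j,2)\subset V_j$, so
$$\varphi_j(y)-\varphi_j(c_j)\ge\min\{t,t^2\}/C .$$

Fix a large constant $J$. A point with $s\le r\le J$ is at distance at least $\Delta/3$ from every mean. For every $l$, it is also within $Cr|x-m_l|/\Delta$ of a bisector. Summing over unit shells around each $m_l$ gives $P(s\le r)=o(1)\,r$ as $\Delta\to\infty$, uniformly in $r\le J$.

Put $\lambda=\pi J/4$. On $V_j$ let $\alpha=d_1+\theta_j\min\{s,J\}$, with $\theta_j$ chosen so that $\Phi(c_j)=\lambda$. Then $\theta_j=(1+o(1))\pi/(4\pi_j)\in[\pi/5,1/3]$, and (C1) follows from (3).

For $t\le\pi J/5$, both integrands of $X_j(y)$ are at most $t$ and vanish unless $s\le5t/\pi$. So $X_j(y)=o(1)t^2$, and (7) gives (C2) in this range.

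For $t>\pi J/5$, a point $x\in V_i$ contributes at most
$$2d_1(x)+(\theta_i\min\{s,J\}-|y-c_i|)_+$$
to $\Phi(y)$. The second term vanishes for $i\ne j$. For $i=j$ it is at most $(1-\pi/5)\theta_j\min\{s,J\}$. Hence $\Phi(y)\le2\sqrt d+(1-\pi/5)\lambda\le\lambda-1$ if $J$ is large enough. This proves (C2) with $\kappa$ independent of $\Delta$, so the constant in Theorem 4.2 is independent of $\Delta$ too.

Every point of a face is at distance at least $\Delta/2-O(1)$ from every mean. Thus $\varepsilon\le\exp(-(1+o(1))\Delta^2/8)$, which gives the upper bound on $1-p$.

For the lower bound, let $c_i,c_j$ be the closest pair of centers. Every other center is at distance at least $\frac{\sqrt3}2|c_i-c_j|$ from their midpoint. So their face contains the unit disc around the midpoint, and on this disc $\mu_{ij}$ has density at least $\exp(-(1+o(1))\Delta^2/8)$.

Let $\mathbf e$ be the unit vector from $c_j$ toward $c_i$, and let $\mathbf e'$ be a unit vector orthogonal to it. Take $|w-\mathbf e/2|\le1/100$ and $|v-\mathbf e'/2|\le1/(100\Delta)$. On the disc, $u_j\cdot w\ge1/4$. Also, $u_i\cdot v$ exceeds $1/(C\Delta)$ on a constant fraction of the disc and is below $-1/(C\Delta)$ on another. Hence $\xi_{ij}(v,w)\ge\exp(-(1+o(1))\Delta^2/8)$ on a set of volume $\Delta^{-d}/C$. Theorem 4.2 completes the proof. ∎

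### A.2 Proof of Proposition 4.5

Let $f_0=1/(k\,\mathrm{vol}(B_1))$. First take $\Delta\ge2$ and $\alpha\equiv1$. Then $\Phi(y)\le f_0\int(1-|x|)_+dx$, with equality exactly when the balls cover $B(y,1)$. For $d\ge2$, a packing of unit balls covers a unit ball only if that ball belongs to the packing. By (5), the ball centers are the unique optimum, and $\varepsilon=0$. Write $\Phi^0$ for this function when $\Delta=2$.

As $\Delta\to2$ the objectives converge uniformly, so every optimum $c$ tends to $m$. On $V_j$ let
$$\alpha=\min\{a_j,(d_1+d_2)/2\},$$
where $a_j$ is at least the maximum of $d_1$ on the support. Near $a_j=1$, the value $\Phi(c_j)$ increases in $a_j$ at a rate bounded below. We can therefore make all the $\Phi(c_j)$ equal with $a_j\to1$. Condition (C1) follows from (3) and the boundedness of $f$. Since $\Phi\to\Phi^0$ uniformly, it suffices to prove (C2) for $t\le r_0$, where $r_0$ is small and fixed.

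Below, $o(1)$ refers to $r_0\to0$ and $\Delta\to2$. Put $\beta=f_0|S^{d-1}|/d$. The Hessian of $\varphi_j$ near $c_j$ tends to $\beta\,\mathrm{Id}$, so
$$\varphi_j(y)-\varphi_j(c_j)=(\beta/2+o(1))t^2.$$
Moreover,
$$X_j(y)\le P[(|x-y|-a_j)_+1_{V_j}]+P(t-s/2)_+ .$$
The support points with $s\le2t$ lie in slabs of width $O(t)$, within $o(1)$ of the contact points of the balls. So the second term is $o(1)t^2$.

In the first term, the support lies in $B(c_j,a_j)$, and $f\le f_0$ except near the contact points. So this term is at most
$$\frac{f_0}2\int_{S^{d-1}}(u\cdot(y-c_j))_+^2\,dS(u)+o(1)t^2=(\beta/4+o(1))t^2 .$$
Now (7) gives (C2).

If $\Delta<2$, the union of two overlapping open balls is connected and contains two centers. It therefore meets a face in a set of positive area, and $\varepsilon>0$. Theorem 4.2 gives $p<1$. ∎

### A.3 Proof of Proposition 4.6

Multiply $P$ by $k$, so that each cell has unit mass. Take $c_j=(j-\frac12,0)$, and define $\bar s\le s$ as the gap between the two nearest points of the infinite sequence $(c_j)_{j\in\mathbb Z}$. Let $\alpha=d_1+\theta\bar s$, where $\theta=\frac12-j\eta$ on the left half of cell $j$ and $\theta=\frac12+j\eta$ on its right half. Here $\eta$ is a small multiple of $k^{-2}$. Condition (C1) holds, and the $\Phi(c_j)$ are equal by reflection symmetry.

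*The segment.* First let $\sigma=0$ and $y=c_j+(\zeta,0)$, with $0\le\zeta\le\frac12$. Then $\varphi_j(y)-\varphi_j(c_j)=\zeta^2$. On each half cell, $\bar s$ is uniform on $[0,1]$ with total mass $\frac12$. The left halves of cells $j$ and $j+1$ therefore contribute at most
$$\frac{\zeta^2}{4(\frac12-j\eta)}+\frac{\zeta^2}{4(\frac12+(j+1)\eta)}=(1-\eta+O(k^2\eta^2))\,\zeta^2$$
to $X_j(y)$. The other halves contribute $O(k^2\eta^2)$, and only when $\zeta\ge\frac12-O(k\eta)$. Negative $\zeta$ is handled in the same way, using the right halves of cells $j$ and $j-1$. Thus $\Phi(y)\le\lambda-\eta\zeta^2/2$.

Moving $y$ off the segment increases all distances. So $\Phi$ stays uniformly below $\lambda$ outside any neighborhood of the centers.

*The cylinder.* As $\sigma\to0$, $\Phi$ converges uniformly. It remains to treat $y=c_j+(\zeta,v)$ with $t\le r_0$. The function $v\mapsto\varphi_j(y)$ is even and uniformly strongly convex in this range. Along the axis, the second derivative of $\varphi_j$ is $2-O(\sigma^2)$. Hence
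$$\varphi_j(y)-\varphi_j(c_j)\ge(1-O(\sigma^2))\zeta^2+|v|^2/C .$$
Only points within $O(t)$ of the two ends of cell $j$ contribute to $X_j(y)$. For them, $|x-y|-|x-c_j|=\pm\zeta+O((\sigma+r_0)t)$, and $\bar s$ is within a factor $1+O(\sigma)$ of its value on the segment. So $X_j(y)$ changes by $O(\sigma+r_0)t^2$. For small $r_0$ and $\sigma$, (7) gives (C2). Since $\varepsilon>0$, we have $0<p<1$.

*The limit $\sigma\to0$.* By symmetry, every $A_j$ equals $\mathrm{diag}(a,a',\dots,a')$, with $a\to2$ and $a'\ge1/C$. The measure $\mu_{j,j+1}$ has mass tending to $\frac12$. On its support, $u_j$ and $-u_{j+1}$ tend to the axis direction.

Rescale the transverse coordinates by $\sqrt{a'}$. The intensities remain equal, and by homogeneity we may take them to be one. In these coordinates, $Q(\rho)=Q^0(\rho)+o(1)\sum_j\int|z|^2d\rho_j$, where
$$Q^0(\rho)=\sum_j\int\big(\zeta^2+\tfrac12|v|^2\big)d\rho_j-\frac14\sum_{j<k}\max\mathbb E(\zeta_j+\zeta_{j+1})^2 .$$
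On point masses, $Q^0$ is positive definite. Coupling all the axial coordinates in increasing order attains every maximum at once. So $Q^0(\rho)=\mathbb E\,Q^0(Z)$ for a random integral solution $Z$ with marginals $\rho$. In particular, $Q=(1+o(1))Q^0$ uniformly in $\rho$.

Let $a^0$ minimize $Q^0$ on $\Pi$, and let $g$ be the difference between its two best integral values. Almost surely $g>0$. If $\rho$ has mass at least $\frac12$ outside $a^0$, then $Z\ne a^0$ with probability at least $1/(2k)$. Therefore $Q^0(\rho)\ge Q^0(a^0)+g/(2k)$. Almost surely, for all small $\sigma$, every such $\rho$ has $Q(\rho)>Q(a^0)$, and (13) gives $G=0$. Hence $p\to1$. ∎
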